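\documentclass[11pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\anc}[1]{\langle #1\rangle}

\title{Decentralized Q-Learning with Private Quantizers Finds Global Optima in Continuous-Space Stochastic Teams}
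\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent learners who best-reply to one another in a stochastic team can settle on a poor equilibrium. We show that on a continuous state space this failure can be removed through the agents' state representations. We construct private quantizers under which decentralized Q-learning, started from uniformly random policies, converges with probability at least $1-\epsilon$ to a policy within $\epsilon$ of the centralized optimum. The same quantizers serve all teams with a continuous positive transition density and given regularity bounds. If actions do not affect the state, the algorithm needs no modification and the result extends to all potential games. For controlled dynamics it suffices that each agent keep its initial action on a set of states of measure at most $\epsilon$, and some modification is necessary. For general-sum games, we show that the limits of the algorithm's rest points under fine private quantization are exactly the stationary correlated equilibria. We also obtain a converse to Ui's robustness theorem for all finite potential games.
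\end{abstract}

\section{Introduction}

A basic difficulty in cooperative multi-agent reinforcement learning (MARL) is that a joint policy may be optimal for each agent separately and still be poor for the team. Leaving such a policy requires several agents to change their actions together. An agent who does not observe the others, and who only best-replies to the environment it sees, has no reason to begin such a change.

Altabaa, Yongacoglu and Y\"uksel \cite{AYY} extended the decentralized Q-learning algorithm of \cite{AY} to continuous state spaces by giving each agent a quantizer. They left open when the resulting algorithm converges. They also identified a shortcoming of best-reply-based algorithms in teams: the probability of reaching a global optimum can be arbitrarily small. The known remedies replace best-reply updating by another rule.

In this paper, we use a freedom that is present in \cite{AYY} but not exploited there: different agents may quantize the state differently. With a common quantizer, the agents face a separate coordination problem in each bin. With private quantizers, a bin of one agent overlaps many bins of the others, so a joint action used on a small part of the state space can spread. We design the overlaps so that an optimal joint action forces near-optimal play on the rest of the space, whatever the cost function.

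The idea is as follows. Inside each small cell of the state space, we arrange the bins along a line whose mass decays geometrically, with an \emph{anchor} bin at the heavy end. Suppose all agents shift their policies one step away from the anchor. This replaces a fraction $\gamma$ of their play by the joint action used on the anchor. If each agent knows its position on the line only to within $w$ steps, the effect of the joint shift is the sum of the effects of the individual shifts, up to $O(w^{-2})$. At an equilibrium no individual shift is profitable. Hence, when $w^{-2}\ll\gamma\ll w^{-1}$, every equilibrium is nearly as good as its anchor, although the anchor has very little mass. A product of such lines accommodates many anchors, and random initialization places an optimal joint action on one of them.

\subsection*{Contributions:}
\begin{itemize}
\item In Proposition~\ref{prop:absorb}, we prove that the policy-updating process converges in every dynamic team satisfying Assumption~\ref{ass:main}, for all sufficiently fine private quantizers.

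\item In Theorems~\ref{thm:rest} and~\ref{thm:main}, our main results, we prove that under \emph{staggered} quantizers the limit is globally near-optimal with high probability. No monotonicity, convexity, or uniqueness of the optimum is assumed. Propositions~\ref{prop:common} and~\ref{prop:anchors} show that a common quantizer cannot achieve this, and that for controlled dynamics the unmodified algorithm cannot achieve it with any fine quantizers.

\item In Theorem~\ref{thm:ce}, we show that in general-sum games the limits of rest points are exactly the stationary correlated equilibria. In particular, the near-equilibrium conclusion of \cite[Proposition 6.1]{AYY} can fail when the quantizers differ.

\item In Corollary~\ref{cor:ui}, we show that in any finite potential game only optimizers of the potential can be robust to incomplete information.
\end{itemize}

These results have a price. We assume a transition density where \cite{AYY} assumes weak continuity. The quantizers are chosen jointly before play, and their size is exponential in the number of joint actions. Proposition~\ref{prop:poly} gives a polynomial variant for repeated potential games.

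\subsection*{Organization}
Section~\ref{sec:related} reviews related work and Section~\ref{sec:background} gives the model. Section~\ref{sec:alg} describes the algorithm, constructs the quantizers, and proves the key inequality. Section~\ref{sec:main} proves convergence to team optimality. Section~\ref{sec:beyond} treats other classes of games, and Section~\ref{sec:examples} contains examples.

\medskip
\noindent\textbf{Notation.} Functions of joint actions are extended multilinearly to independent mixed actions. A function on the bins of a quantizer is identified with a function on the state space. A hat marks quantities belonging to an agent's quantized model, and $\|\cdot\|$ is the supremum norm.

\section{Related Work}\label{sec:related}

Convergence of independent learners to suboptimal equilibria was observed by Claus and Boutilier \cite{CB}. For finite-state teams, convergence to some equilibrium is established in \cite{AY} and, for other payoff-based dynamics, in \cite{DAS}. Methods that select an optimal outcome add a mechanism for that purpose. Examples are persistent noisy responses \cite{Blume}, content and discontent moods \cite{MYP}, aspiration levels \cite{YAY}, and one-bit messages \cite{KDS}. In our results the selection comes from the state representation.

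For continuous states we build on quantized Q-learning \cite{KSY,KY,AYY}. Finite models with a common quantizer are shown to yield approximate Nash equilibria in \cite{SAY}. That private signals generate correlated equilibria is due to Aumann \cite{Aumann}. Theorem~\ref{thm:ce} is a version of this principle for the fixed points of Q-learning.

Our construction borrows two ideas. The first is contagion through overlapping information sets, as in the electronic mail game \cite{Rub} and in global games \cite{CvD}. Global games select potential optimizers under strategic complementarities and further conditions \cite{FMP}. Geometrically distributed signals are used for the same purpose in binary-action supermodular games \cite{OT,MOT}. The second idea is the comparison of a configuration with its translate. We take it from the proof by Yedla et al.\ \cite{YJNP} of threshold saturation for spatially coupled codes \cite{KRU}. These arguments rely on monotonicity, which a general team does not have. Ui \cite{Ui} treats general potential games, but shows only that \emph{some} equilibrium of a perturbed game is near the optimizer. To our knowledge, a bound on \emph{all} equilibria, for arbitrary costs and under one information structure, is new.

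\section{Background on Stochastic Games}\label{sec:background}

There are $N$ agents and a compact metric state space $\X$. Agent $i$ has a finite action set $\U^i$ and a cost $c^i:\X\times\bU\to[0,1]$, where $\bU=\prod_i\U^i$. The discount factor is $\beta\in[0,1)$. We write $M=|\bU|$ and $H=1/(1-\beta)$. Each agent observes the state, its own actions, and its own costs.

\begin{assumption}\label{ass:main}
The costs are continuous. The transition kernel is $\T(dx'|x,\bu)=p(x'|x,\bu)\,\nu(dx')$, where $\nu$ is an atomless probability measure with full support, $p$ is continuous, and $0<p\le\bar p$.
\end{assumption}

This assumption holds throughout. Note that $\bar p\ge1$, and that the state process is uniformly ergodic under every stationary joint policy. Finite-state games with positive transition probabilities are covered by appending an independent uniform coordinate to the state.

Write $\T v(x,\bu)=\int v\,d\T(\cdot|x,\bu)$. For a stationary joint policy $\bpi$, let
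\[
V^{i,\bpi}(x)=\E^{\bpi}_x\Big[\sum_{t\ge0}\beta^tc^i(x_t,\bu_t)\Big],\qquad Q^{i,\bpi}=c^i+\beta\T V^{i,\bpi}.
\]

\begin{defn}
The game is a \emph{team} if $c^i=c$ for all $i$, in which case we drop the index $i$ from $V$ and $Q$. Let $V^*$ and $Q^*$ be the optimal value and Q-function of a single controller who chooses the joint action. The \emph{optimality gap} of $\bpi$ is
\[
\Gap(\bpi)=\int\big(V^{\bpi}-V^*\big)\,d\nu .
\]
\end{defn}

\begin{defn}
The game is a \emph{potential game with exogenous state} if $p$ does not depend on $\bu$ and there is a continuous $\phi:\X\times\bU\to[0,1]$ such that, for each $i$, $c^i-\phi$ does not depend on $u^i$. For such a game, $\Gap$ refers to the team with cost $\phi$.
\end{defn}

Let $\omega=\omega(h)$ be the least number such that, whenever $d(x,x')\le h$, for all $i$, $\bu$, and $x''$,
\begin{gather*}
|c^i(x,\bu)-c^i(x',\bu)|\le\omega,\qquad \int|p(\cdot|x,\bu)-p(\cdot|x',\bu)|\,d\nu\le\omega,\\
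p(x|x'',\bu)\le(1+\omega)\,p(x'|x'',\bu).
\end{gather*}
In a potential game we count $\phi$ among the costs here. By compactness, $\omega(h)\to0$ as $h\to0$.

Let $\M$ be the set of mixtures of the densities $p(\cdot|x,\bu)$ and the constant density $1$. It contains the invariant density of every stationary policy, and the density of $x_t$ when $x_0\sim\nu$. We write $\E_m$ for expectation under $m\,d\nu$, and $\E_\nu$ when $m=1$. Let $A$ have diameter at most $h$ and $\nu(A)>0$. The definition of $\omega$ gives two facts.
\begin{itemize}
\item[(F1)] If $0\le v\le H$, then $(c^i+\beta\T v)(\cdot,\bu)$ takes values in $[0,H]$ and varies by at most $\omega H$ on $A$.
\item[(F2)] If $0\le f\le b$ and $m\in\M$, then $|\E_m[f|A]-\E_\nu[f|A]|\le\omega b$.
\end{itemize}

\section{Decentralized Q-Learning with Private Quantizers}\label{sec:alg}

\subsection{The Algorithm and Its Subjective Values}

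A \emph{quantizer} $q^i$ is a finite Borel partition of $\X$ into bins of positive $\nu$-measure. We let $h$ be a bound on the diameters of all bins. A \emph{baseline policy} $\pi^i$ assigns to each bin $y$ an action in an admissible set $\U^i(y)$. It is \emph{$\delta$-greedy} for a table $Q$ if
\[
Q(y,\pi^i(y))\le\min_{a\in\U^i(y)}Q(y,a)+\delta\quad\text{for every bin }y.
\]
Its perturbation $\bar\pi^i$ follows $\pi^i$ with probability $1-\rho$ and is otherwise uniform on $\U^i(y)$.

\begin{algorithm}[ht]
\caption{Decentralized Q-learning (for agent $i$)}\label{alg:main}
\textbf{Parameters:} quantizer $q^i$, experimentation probability $\rho\in(0,1)$, tolerance $\delta>0$, inertia $\lambda\in(0,1)$, phase lengths $T_0,T_1,\dots$

\textbf{Initialize} $\pi^i_0(y)$ uniformly on $\U^i$, independently over bins and agents.

\textbf{Iterate} over phases $r\ge0$:
\begin{enumerate}
\item Set $Q=0$ and follow $\bar\pi^i_r$ for $T_r$ steps. On the $j$th visit to $(y,a)$ in this phase, with cost $c$ and next bin $y'$, set
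\[
Q(y,a)\leftarrow\tfrac{j}{j+1}Q(y,a)+\tfrac1{j+1}\Big(c+\beta\min_{a'\in\U^i(y')}Q(y',a')\Big).
\]
\item If $\pi^i_r$ is $\delta$-greedy for $Q$, keep it. Otherwise keep it with probability $\lambda$, and with probability $1-\lambda$ \emph{revise} it to a uniformly random $\delta$-greedy policy.
\end{enumerate}
\end{algorithm}

In the \emph{plain} algorithm, $\U^i(y)=\U^i$ for all $y$. This is Algorithm~1 of \cite{AYY}, with the inertia used in \cite{AY} and in the simulations of \cite{AYY}. In the \emph{anchored} algorithm, $\U^i(y)=\{\pi^i_0(y)\}$ on certain designated bins, called anchors, and $\U^i(y)=\U^i$ elsewhere.

Fix a baseline joint policy $\bpi$, and let $\mu\in\M$ be the invariant density under $\bar\bpi$. Agent $i$'s \emph{subjective values} are the unique solution of
\begin{equation}\label{eq:subj}
\begin{gathered}
\hat Q^i(y,a)=\E_\mu\big[G^i(x,a,\bar\bpi^{-i}(x))\,\big|\,y\big],\\
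G^i=c^i+\beta\T\hat V^i,\qquad \hat V^i(y)=\min_{a\in\U^i(y)}\hat Q^i(y,a).
\end{gathered}
\end{equation}
This is the Bellman equation of a finite MDP, which we call the subjective MDP. We denote the value of a baseline policy $\tau$ in that MDP by $\hat V^{i,\tau}$. All of these objects depend on $\bpi$.

\begin{defn}
Agent $i$ is \emph{satisfied} at $\bpi$ if $\pi^i$ is $\delta$-greedy for $\hat Q^i$. If every agent is satisfied, $\bpi$ is a \emph{subjective equilibrium}.
\end{defn}

The next lemma is known \cite{KSY,KY,AYY}. We include a proof to cover the anchored case.

\begin{lemma}\label{lem:q}
In a phase with baseline $\bpi$, agent $i$'s final table converges in probability to $\hat Q^i$ as the phase length grows, uniformly in the starting state.
\end{lemma}

\begin{proof}
The table $Q_t$ stays in $[0,H]$. Each entry is the average of its initial value and its past targets. By the ergodic theorem, the average of $c+\beta\hat V^i(y')$ over the visits to $(y,a)$ tends almost surely to $\hat Q^i(y,a)$. Hence $\limsup_t\|Q_t-\hat Q^i\|\le\beta\limsup_t\|Q_t-\hat Q^i\|$, and the limit superior is zero. This argument applies to any initial table and visit counts. After one step, the state has density at most $\bar p$, the table lies in a compact set, and the counts lie in a finite set. Since the updates are nonexpansive in the table, the convergence in probability is uniform.
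\end{proof}

We next compare subjective and true values. Put
\[
\eta=\omega(h)+N\rho,\qquad \zeta=2\eta H^2 .
\]

\begin{lemma}\label{lem:eval}
For every baseline joint policy $\bpi$, agent $i$, and $m\in\M$, the following hold.
\begin{enumerate}
\item[(i)] For every baseline policy $\tau$ of agent $i$, $\big|\E_m[\hat V^{i,\tau}-V^{i,(\tau,\bpi^{-i})}]\big|\le\zeta$.
\item[(ii)] For all admissible $(y,a)$, $\big|\hat Q^i(y,a)-\E_m[Q^{i,\bpi}(x,a,\bpi^{-i}(x))\,|\,y]\big|\le\|G^i-Q^{i,\bpi}\|+\zeta$.
\item[(iii)] If agent $i$ is satisfied, then $\|G^i-Q^{i,\bpi}\|\le\delta H+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function with values in $[0,H]$, replacing $\bar\bpi^{-i}$ by $\bpi^{-i}$ changes its expectation by at most $N\rho H$. By (F2), replacing $\E_\mu[\cdot|y]$ by $\E_m[\cdot|y]$ changes it by at most $2\omega H$. The sum of these errors is at most $2\eta H\le\zeta$, which proves (ii).

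Let $V=V^{i,(\tau,\bpi^{-i})}$, and let $D$ be the supremum over $m\in\M$ of the left side of (i). Then $\|\T\hat V^{i,\tau}-\T V\|\le D$. Comparing the two policy evaluation equations gives
\[
\big|\hat V^{i,\tau}(y)-\E_m[V|y]\big|\le\beta D+2\eta H .
\]
Averaging over $y$ yields $D\le\beta D+2\eta H$, which is (i).

A $\delta$-greedy policy satisfies $0\le\hat V^{i,\pi^i}-\hat V^i\le\delta H$. Together with (i) for $\tau=\pi^i$, this proves (iii).
\end{proof}

\subsection{Staggered Quantizers}\label{ssec:stag}

We first define a joint law of private signals. Fix integers $K\ge1$ and $n\ge2$, and set
\[
w=n^3K,\qquad W=nw,\qquad \gamma=\frac1{n^5K^2},\qquad L=W+\Big\lceil\frac1\gamma\log\frac n\gamma\Big\rceil .
\]
These choices ensure that
\begin{equation}\label{eq:params}
KW\gamma=\frac1n,\qquad w^2\gamma=n,\qquad (1-\gamma)^{L-w}\le\frac\gamma n .
\end{equation}
Let $\theta=(\theta_1,\dots,\theta_K)$ have independent geometric coordinates, with $\PP[\theta_k=s]=\gamma(1-\gamma)^s$ for $s\ge0$. Let $\xi^1,\dots,\xi^N$ be uniform on $\{0,\dots,w-1\}^K$, independent of each other and of $\theta$. For $z\in\mathbb Z^K$ define
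\[
\sigma(z)=\begin{cases}
\anc k&\text{if $k$ is the first index with }z_k<W,\\
(\min\{z_k,L\})_{k\le K}&\text{if there is no such index.}
\end{cases}
\]
Agent $i$'s signal is $y^i=\sigma(z^i)$, where $z^i=\theta+\xi^i$. It takes values in the finite set
\[
\Y=\{\anc1,\dots,\anc K\}\cup\{W,\dots,L\}^K .
\]
We call the symbols $\anc k$ \emph{anchors} and the other signals \emph{free}.

\begin{lemma}\label{lem:anchor}
The probability that some agent receives an anchor is at most $1/n$. Moreover, $\PP[\,y^j=\anc k\text{ for all }j\mid y^i=\anc k\,]\ge1-2/n$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
The event $y^i=\anc k$ requires $\theta_k<W$, which has probability at most $W\gamma$. This gives the first claim. All agents receive $\anc k$ if $\theta_k<W-w$ and $\theta_l\ge W$ for all $l\ne k$. Since the geometric weights decrease, this event has probability at least $(1-w/W)(1-KW\gamma)\,\PP[\theta_k<W]$.
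\end{proof}

\begin{defn}
Partition $\X$ into finitely many Borel \emph{cells} $C$ of positive measure and diameter at most $h$. On each cell choose a Borel map $x\mapsto(y^1(x),\dots,y^N(x))$ whose law under $\nu(\cdot|C)$ is the signal law above, and whose values lie in the support of that law. The \emph{$(K,n)$-staggered quantizers} are $q^i(x)=(C,y^i(x))$ for $x\in C$. Their anchors are the bins $(C,\anc k)$.
\end{defn}

The cells exist because $\X$ is compact and $\nu$ has full support. The maps exist because $\nu$ is atomless. The construction uses only $\X$, $\nu$, $N$, $K$, $n$, and $h$.

\subsection{The Shift Inequality}

The following lemma is the core of the paper. It says that a person-by-person optimal profile is nearly as good as the best of its anchors.

\begin{lemma}\label{lem:shift}
Let $f:\bU\to[0,1]$ be arbitrary. For each $i$, let $a^i$ map $\Y$ to mixed actions of agent $i$, and put $F=\E f(a^1(y^1),\dots,a^N(y^N))$. Suppose that no agent can lower $F$ by more than $\delta'$ by changing its actions at free signals. Then for every $k$,
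\[
F\le f\big(a^1(\anc k),\dots,a^N(\anc k)\big)+\frac{(N+1)^2}{n}+\frac{N\delta'}{\gamma}.
\]
\end{lemma}

\begin{proof}
Let $\bg=(a^i(\anc k))_i$, and let $e_k$ be the $k$th unit vector. For $S\subset[N]=\{1,\dots,N\}$, let $F_S$ be the expectation of $f$ when each $i\in S$ plays $a^i(\sigma(z^i-e_k))$ and each $i\notin S$ plays $a^i(\sigma(z^i))$. Thus $F_\emptyset=F$.

\emph{Step 1: all agents shift.} Given $\theta_k\ge1$, the vector $\theta-e_k$ has the law of $\theta$. Given $\theta_k=0$, with probability at least $1-1/n$ we have $\theta_l\ge W$ for all $l\neq k$, and then every shifted signal equals $\anc k$. Therefore
\begin{equation}\label{eq:s1}
F_{[N]}\le(1-\gamma)F+\gamma\Big(f(\bg)+\frac1n\Big).
\end{equation}

\emph{Step 2: one agent shifts.} Define $\tilde a^i(y)=a^i(\sigma(y-e_k))$ at free signals and $\tilde a^i=a^i$ at anchors. This is a permitted deviation. We compare $\tilde a^i(\sigma(z))$ with $a^i(\sigma(z-e_k))$ at $z=z^i$.
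\begin{itemize}
\item If $\sigma(z)$ is free, they agree unless $z_k>L$. By \eqref{eq:params}, this has probability at most $\gamma/n$.
\item If $\sigma(z)$ is an anchor, they agree unless $z_k=W$ and $z_l<W$ for some $l\ne k$. The coordinates of $z$ are independent, so this has probability at most $\gamma\cdot KW\gamma=\gamma/n$.
\end{itemize}
Hence
\begin{equation}\label{eq:s2}
F_{\{i\}}\ge F-\delta'-\frac{2\gamma}n .
\end{equation}

\emph{Step 3: the shifts barely interact.} Given $\theta$, the agents' actions are independent. Let $d^i$ be the change in the conditional law of agent $i$'s action when it shifts. Since $z^i_k$ is conditionally uniform on $w$ consecutive integers, $d^i$ has $\ell^1$-norm at most $2/w$. Its total mass is zero. For distinct $i,j\notin S$, the second difference
\[
F_{S\cup\{i,j\}}-F_{S\cup\{i\}}-F_{S\cup\{j\}}+F_S
\]
is the expected integral of $f-\frac12$ against the product of $d^i$, $d^j$, and the conditional laws of the other agents' actions. Its absolute value is therefore at most $2/w^2$. The quantity $(F_{[j]}-F_{[j-1]})-(F_{\{j\}}-F)$ is a sum of $j-1$ second differences. Summing over $j$ gives
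\begin{equation}\label{eq:s3}
F_{[N]}-F\ge\sum_{j}\big(F_{\{j\}}-F\big)-\frac{N^2}{w^2}.
\end{equation}

Combining \eqref{eq:s1}--\eqref{eq:s3},
\[
\gamma\Big(F-f(\bg)-\frac1n\Big)\le N\delta'+\frac{2N\gamma}{n}+\frac{N^2}{w^2}.
\]
Divide by $\gamma$ and use $w^2\gamma=n$.
\end{proof}

\section{Policy-Updating Dynamics and Convergence to Team Optimality}\label{sec:main}

As in \cite{AY,AYY}, we first study the \emph{idealized process}, in which step 2 of Algorithm~\ref{alg:main} uses $\hat Q^i$ in place of the learned table. It is a finite Markov chain whose absorbing states are the subjective equilibria. We require the bins and the experimentation probability to be small relative to the tolerance:
\begin{equation}\label{eq:fine}
8\bar p\,\zeta\le\delta .
\end{equation}

\subsection{The Idealized Process Is Absorbing}

The subjective MDPs depend on $\bpi$ through $\mu$, so a subjective improvement need not lower the team's cost. We show that some permitted revision always does.

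\begin{prop}\label{prop:absorb}
Consider a team, the plain or anchored algorithm, and any quantizers satisfying \eqref{eq:fine}. If agent $i$ is not satisfied at $\bpi$, then some $\delta$-greedy policy $\tau$ has $\Gap(\tau,\bpi^{-i})<\Gap(\bpi)$. Consequently, the idealized process reaches a subjective equilibrium almost surely.
\end{prop}

\begin{proof}
Let $\Delta=\E_\nu[\hat V^{i,\pi^i}-\hat V^i]$. The integrand is nonnegative. If $\Delta>2\zeta$, take $\tau$ exactly greedy. Then $\hat V^{i,\tau}=\hat V^i$, and Lemma~\ref{lem:eval}(i) gives
\[
\E_\nu V^{(\tau,\bpi^{-i})}\le\E_\nu\hat V^i+\zeta<\E_\nu\hat V^{i,\pi^i}-\zeta\le\E_\nu V^{\bpi}.
\]

If $\Delta\le2\zeta$, then $\|G^i-Q^{\bpi}\|\le\bar p\Delta+\zeta\le3\bar p\zeta$. Let $\tau$ agree with $\pi^i$ on the bins where $\pi^i$ is within $\delta$ of the minimum, and let it be exactly greedy on the remaining bins. At least one bin changes. Put
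\[
A(x)=Q^{\bpi}(x,\tau(x),\bpi^{-i}(x))-Q^{\bpi}(x,\bpi(x)).
\]
This function vanishes on unchanged bins. On a changed bin $y$, Lemma~\ref{lem:eval}(ii) gives $\E_m[A|y]<-\delta+8\bar p\zeta\le0$ for every $m\in\M$. Let $m_t\in\M$ be the density of $x_t$ under $(\tau,\bpi^{-i})$ when $x_0\sim\nu$. These densities are positive, so telescoping the discounted cost yields
\[
\Gap(\tau,\bpi^{-i})-\Gap(\bpi)=\sum_{t\ge0}\beta^t\,\E_{m_t}[A]<0 .
\]

Because of inertia, the transition from $\bpi$ to $(\tau,\bpi^{-i})$ has positive probability. There are finitely many baseline policies, so an absorbing state is accessible from each of them.
\end{proof}

\subsection{Subjective Equilibria Are Globally Near-Optimal}

Now let the quantizers be staggered, and fix a point $x_C$ in each cell. Given $\bpi$, let $\bg_{C,k}=(\pi^i(C,\anc k))_i$ be the joint action on the $k$th anchor of $C$. Define the loss of the best anchor in $C$, and its average, by
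\[
\ell_C=\min_kQ^*(x_C,\bg_{C,k})-V^*(x_C)\in[0,H],\qquad \ell(\bpi)=\sum_C\nu(C)\,\ell_C .
\]

\begin{theorem}\label{thm:rest}
Consider a team and $(K,n)$-staggered quantizers satisfying \eqref{eq:fine}. Every subjective equilibrium $\bpi$ of the plain or anchored algorithm satisfies
\[
\Gap(\bpi)\le H\bar p\,\ell(\bpi)+\frac{H^2(N+1)^2}{n}+\frac{4NH^2\delta}{\gamma}.
\]
\end{theorem}

In particular, suppose that $K=M$ and that the anchors of each cell are frozen at the $M$ joint actions. Then $\ell(\bpi)=0$ for every cost function. For large $n$ and small $\delta$, no team satisfying \eqref{eq:fine} has a poor subjective equilibrium.

\begin{proof}
Fix a cell $C$ and a free bin $y\subset C$ of agent $i$. By Lemma~\ref{lem:eval}(ii)--(iii), (F1), and $\omega H\le\zeta/2$,
\[
\big|\hat Q^i(y,a)-\E_\nu[Q^{\bpi}(x_C,a,\bpi^{-i}(x))\,|\,y]\big|\le\delta H+\tfrac52\zeta\quad\text{for all }a\in\U^i.
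\]
The policy $\pi^i$ is $\delta$-greedy. Hence, by changing its actions on free bins, agent $i$ can lower $\E_\nu[Q^{\bpi}(x_C,\bpi(x))|C]$ by at most $3\delta H+5\zeta$, where the function $Q^{\bpi}$ is held fixed. Under $\nu(\cdot|C)$ the signals have the law of Section~\ref{ssec:stag}. Lemma~\ref{lem:shift} with $f=Q^{\bpi}(x_C,\cdot)/H$ therefore gives
\begin{equation}\label{eq:cell}
\E_\nu[Q^{\bpi}(x_C,\bpi(x))|C]\le\min_kQ^{\bpi}(x_C,\bg_{C,k})+\frac{H(N+1)^2}n+\frac{N(3\delta H+5\zeta)}\gamma .
\end{equation}

Let $D=\sup_{m\in\M}\E_m[V^{\bpi}-V^*]$. Since $Q^{\bpi}\le Q^*+\beta D$, the minimum in \eqref{eq:cell} is at most $V^*(x_C)+\ell_C+\beta D$. We now replace $Q^{\bpi}(x_C,\bpi(x))$ by $V^{\bpi}(x)$, $V^*(x_C)$ by $V^*(x)$, and $\E_\nu$ by $\E_m$. By (F1) and (F2), the total error is at most $3\omega H\le\frac32\zeta$. Using $\zeta\le\delta/8$, we obtain
\[
\E_m[V^{\bpi}-V^*\,|\,C]\le\ell_C+\beta D+\frac{H(N+1)^2}n+\frac{4NH\delta}\gamma\quad\text{for all }m\in\M .
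\]
Average over the cells, using $m\le\bar p$ for the term $\ell_C$, and take the supremum over $m$. Solving for $D$ proves the theorem, because $\Gap(\bpi)\le D$.
\end{proof}

\subsection{Convergence of the Learning Algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$, and set
\[
K=\Big\lceil M\log\frac{16H^2\bar p}{\epsilon^2}\Big\rceil,\qquad
n=\Big\lceil\frac{24H^2\bar p\,((N+1)^2+M)}{\epsilon}\Big\rceil,\qquad
\delta_0=\frac{\epsilon\gamma}{16NH^2}.
\]
Let the agents run Algorithm~\ref{alg:main} with $(K,n)$-staggered quantizers, where $h$ and $\rho$ are small enough that $16\bar p\zeta\le\delta_0$. Let $\delta\in[\delta_0/2,\delta_0]$ lie outside a finite exceptional set. Suppose that either
\begin{enumerate}
\item[(a)] the game is a team, the algorithm is anchored, and $\lambda\in(0,1)$ is arbitrary; or
\item[(b)] the game is a potential game with exogenous state, the algorithm is plain, and $\lambda<1$ is sufficiently close to $1$.
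\end{enumerate}
Then there are $\bar T_0,\bar T_1,\dots$ such that, if $T_r\ge\bar T_r$ for all $r$,
\[
\PP\big[\,\bpi_r\text{ is eventually equal to some $\bpi$ with }\Gap(\bpi)\le\epsilon\,\big]\ge1-\epsilon .
\]
The union of all anchors has measure at most $\epsilon$.
\end{theorem}

\begin{proof}
The last claim follows from Lemma~\ref{lem:anchor}. In case (b), the differences $\hat Q^i(y,a)-\hat Q^i(y,a')$ equal
\begin{equation}\label{eq:exo}
\E_\mu\big[\phi(x,a,\bar\bpi^{-i}(x))-\phi(x,a',\bar\bpi^{-i}(x))\,\big|\,y\big].
\end{equation}
So the idealized process is that of the team with cost $\phi$. In both cases \eqref{eq:fine} holds, and by Proposition~\ref{prop:absorb} the idealized process is absorbed at a subjective equilibrium $\bpi$.

\emph{Step 1: reduction to the idealized process.} The exceptional set consists of the numbers $\hat Q^i(y,a)-\hat V^i(y)$, over all $i$, $y$, $a$, and baseline joint policies. For any other $\delta$, a sufficiently accurate table has the same $\delta$-greedy policies as $\hat Q^i$. By Lemma~\ref{lem:q}, choose $\bar T_r$ so that, conditionally on the past, some agent's table misses this accuracy in phase $r$ with probability at most $\epsilon2^{-r-3}$. The algorithm and the idealized process can then be coupled to agree in all phases, except with probability $\epsilon/4$.

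\emph{Step 2: initialization.} For each cell fix a minimizer $\bu_C$ of $Q^*(x_C,\cdot)$. Call $C$ \emph{seeded} if initially $\bg_{C,k}=\bu_C$ for some $k$. A cell is unseeded with probability $(1-1/M)^K\le e^{-K/M}$. Let $b$ be the total measure of the unseeded cells. By Markov's inequality, $H^2\bar p\,b\le\epsilon/4$ except with probability $\epsilon/4$.

\emph{Step 3: the seeds survive.} In case (a) the anchors never change, so $\ell_C=0$ on seeded cells.

In case (b), observe the process only at phases in which some agent revises. As $\lambda\uparrow1$, the law of the set of revising agents converges to that of a single unsatisfied agent chosen uniformly. By Proposition~\ref{prop:absorb}, the limiting chain is absorbed within some fixed number of steps, except with probability $\epsilon/8$. Thus, for $\lambda$ close to $1$, no two agents ever revise in the same phase, except with probability $\epsilon/4$.

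Suppose that agent $i$ revises alone. Let $y=(C,\anc k)$, and let $\bg=\bg_{C,k}$ be the joint action on this anchor before the revision. By Lemma~\ref{lem:anchor} and (F2), under $\mu$ and conditionally on $y$, the others play $\bg^{-i}$ except with probability $2/n+\eta$. Therefore
\[
\big|\E_\mu[\phi(x,a,\bar\bpi^{-i}(x))\,|\,y]-\phi(x_C,a,\bg^{-i})\big|\le\frac2n+2\eta\quad\text{for all }a.
\]
The new action is $\delta$-greedy. By \eqref{eq:exo}, the revision raises $\phi(x_C,\bg_{C,k})$ by at most $\delta+4/n+4\eta\le6/n$. This quantity takes at most $M$ values. Its running maximum therefore increases at most $M$ times, each time by at most $6/n$. Since $Q^*(x_C,\cdot)-\phi(x_C,\cdot)$ is constant, every seeded cell has $\ell_C\le6M/n$ at all times.

\emph{Step 4: conclusion.} Outside the three exceptional events, $\ell(\bpi)\le Hb+6M/n$. Theorem~\ref{thm:rest} gives
\[
\Gap(\bpi)\le H^2\bar p\,b+\frac{6MH\bar p}{n}+\frac{H^2(N+1)^2}n+\frac{4NH^2\delta}\gamma ,
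\]
and each of the four terms is at most $\epsilon/4$.
\end{proof}

\begin{remark}
In case (b), high inertia is needed only for near-ties. If every unilateral deviation from $\bu_C$ raises $\phi(x_C,\cdot)$ by more than $6/n$, the estimate in Step 3 shows that an anchor holding $\bu_C$ never changes, for any $\lambda$.
\end{remark}

\section{Private Quantizers Beyond Teams}\label{sec:beyond}

\subsection{General-Sum Games}

We now determine what the plain algorithm can converge to in an arbitrary game. A \emph{stationary correlated policy} is a kernel $\psi(\bu|x)$, with $Q^{i,\psi}$ defined as before. It is a \emph{stationary correlated equilibrium} if, for $\nu$-almost every $x$ and all $i$ and $a,a'\in\U^i$,
\begin{equation}\label{eq:ce}
\sum_{\bu^{-i}}\psi(a,\bu^{-i}|x)\big[Q^{i,\psi}(x,a,\bu^{-i})-Q^{i,\psi}(x,a',\bu^{-i})\big]\le0 .
\end{equation}
We write $\bpi_j\to\psi$ if $\int g\,\mathbf 1\{\bpi_j=\bu\}\,d\nu\to\int g\,\psi(\bu|\cdot)\,d\nu$ for all $\bu$ and all continuous $g$.

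\begin{theorem}\label{thm:ce}
A stationary correlated policy $\psi$ is a stationary correlated equilibrium if and only if $\bpi_j\to\psi$ for some subjective equilibria $\bpi_j$ of the plain algorithm, taken along a sequence of quantizers and parameters with $h_j,\rho_j,\delta_j\to0$.
\end{theorem}

\begin{proof}
We first note that $\bpi_j\to\psi$ implies $\|Q^{i,\bpi_j}-Q^{i,\psi}\|\to0$. Indeed, by (F1) the functions $Q^{i,\bpi_j}$ are bounded and equicontinuous. Any uniform limit $Q$ of a subsequence satisfies
\[
Q(x,\bu)=c^i(x,\bu)+\beta\int\sum_{\bu'}\psi(\bu'|x')\,Q(x',\bu')\,p(x'|x,\bu)\,\nu(dx'),
\]
and $Q^{i,\psi}$ is the only bounded solution of this equation.

Suppose that subjective equilibria $\bpi_j$ converge to $\psi$. By Lemma~\ref{lem:eval}(ii)--(iii), uniformly over the bins $y$ with $\pi^i_j(y)=a$,
\begin{equation}\label{eq:obey}
\E_\nu\big[Q^{i,\bpi_j}(x,a,\bpi_j^{-i}(x))-Q^{i,\bpi_j}(x,a',\bpi_j^{-i}(x))\,\big|\,y\big]\le o(1).
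\end{equation}
Let $g\ge0$ be continuous. Multiply \eqref{eq:obey} by $\int_yg\,d\nu$, sum over these bins, and let $j\to\infty$. The oscillation of $g$ on the bins tends to zero, so the left side of \eqref{eq:ce} has a nonpositive integral against $g\,d\nu$. As $g$ is arbitrary, \eqref{eq:ce} follows.

Conversely, let $\psi$ satisfy \eqref{eq:ce}, and take $h_j,\rho_j\to0$. Partition $\X$ into cells of positive measure and diameter at most $h_j$. Split each cell $C$ into Borel sets $C_{\bu}$ of measure $\int_C\psi(\bu|x)\,\nu(dx)$, taking $C_{\bu}$ empty when this number is zero. Let agent $i$'s bins be the nonempty sets $\bigcup_{\bu:u^i=a}C_{\bu}$, and let $\bpi_j=\bu$ on $C_{\bu}$. Then $\bpi_j\to\psi$.

Integrate \eqref{eq:ce} over $C$ and divide by the measure of the bin on which $a$ is played. By (F1), we obtain \eqref{eq:obey} with $Q^{i,\psi}$ in place of $Q^{i,\bpi_j}$ and with right side $4\omega(h_j)H$. The first paragraph then gives \eqref{eq:obey} itself. By Lemma~\ref{lem:eval}(i) and (F2), no one-step deviation from $\pi^i_j$ gains more than $o(1)$ in the subjective MDP. The Bellman operator is a contraction, so $\|\hat V^{i,\pi^i_j}-\hat V^i\|\to0$. Thus every $\pi^i_j$ is $\delta_j$-greedy for some $\delta_j\to0$.
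\end{proof}

\subsection{Finite Potential Games}

Consider a finite one-shot game with a potential $\phi:\bU\to[0,1]$, written in terms of costs. A \emph{canonical $\epsilon$-elaboration} is a common-prior Bayesian game with countably many types and two properties. First, each type either has the original costs or has a strictly dominant action. Second, with probability at least $1-\epsilon$ all agents have types of the first kind. A distribution on $\bU$ is \emph{robust} if, for every $\kappa>0$, there is $\epsilon>0$ such that every canonical $\epsilon$-elaboration has an equilibrium whose action distribution is within $\kappa$ of it \cite{KM,Ui}. Ui \cite{Ui} proved that a unique minimizer of $\phi$ is robust. The shift inequality gives the converse.

\begin{cor}\label{cor:ui}
In every finite potential game, every robust distribution is supported on the minimizers of the potential. In particular, if the minimizer is unique, it is the only robust equilibrium.
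\end{cor}

\begin{proof}
Use the signals with $K=M$ as types, and enumerate $\bU$ as $\bg_1,\dots,\bg_M$. Give type $\anc k$ of agent $i$ the dominant action $g^i_k$, and give free types the original costs. By Lemma~\ref{lem:anchor}, this is a canonical $(1/n)$-elaboration. Every equilibrium satisfies the hypothesis of Lemma~\ref{lem:shift} with $f=\phi$ and $\delta'=0$. Hence it has $\E\phi\le\min\phi+(N+1)^2/n$. Let $n\to\infty$.
\end{proof}

Staggered quantizers have $(nK)^{O(K)}$ bins per cell. For repeated play of a finite potential game, polynomially many signals suffice if the anchors are tried in succession.

\begin{prop}\label{prop:poly}
For $\epsilon\in(0,1)$, take $K=1$, $R=\lceil M\log(1/\epsilon)\rceil$, $n=\lceil2((N+1)^2+R)/\epsilon\rceil$, and $\delta=\epsilon\gamma/(2N)$. Repeat the following round $R$ times. Each agent redraws its anchor action uniformly. Then, as long as some agent can gain more than $\delta$ conditionally on a free signal, one such agent switches to an exact best reply at its free signals.

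With probability at least $1-\epsilon$, the final profile has $\E\phi\le\min\phi+\epsilon$. The numbers of signals and of switches are polynomial in $N$, $M$, and $1/\epsilon$.
\end{prop}

\begin{proof}
There are at most $L=O(n^5\log n)$ signals. Each free signal has probability at least $\gamma(1-\gamma)^L=\Omega(\gamma^3/n^2)$. Each switch thus lowers $\E\phi$ by $\Omega(\delta\gamma^3/n^2)$, which bounds the number of switches in a round. With probability at least $1-\epsilon$, some round draws a minimizer of $\phi$ on the anchor. By Lemma~\ref{lem:shift}, that round ends with $\E\phi\le\min\phi+(N+1)^2/n+\epsilon/2$. By Lemma~\ref{lem:anchor}, each later redraw raises $\E\phi$ by at most $1/n$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection*{A common quantizer does not suffice}

Let $p\equiv1$ and $\U^i=\{0,1\}$. Let the team's cost be $0$ if all agents play $1$, and $\frac12+\frac1{2N}\sum_iu^i$ otherwise.

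\begin{prop}\label{prop:common}
Suppose that all agents use the same quantizer and that $\delta+2N\rho<1/(2N)$. Then the idealized process, plain or anchored, satisfies
\[
\E\,\Gap(\bpi_r)\ge\frac H2\big(1-(N+1)2^{-N}\big)\quad\text{for all }r.
\]
\end{prop}

\begin{proof}
In a bin where at least two agents play $0$, action $1$ is worse than action $0$ for every agent by at least $1/(2N)-2N\rho>\delta$. Such a bin keeps two zeros, and hence a cost of at least $\frac12$, forever. Each bin starts in this way with probability $1-(N+1)2^{-N}$.
\end{proof}

\subsection*{Controlled dynamics require a modification}

Under controlled dynamics, an optimal action can disappear from every bin before the continuation values make it worthwhile. Let $N=2$, $\beta>0$, and $s=\beta/400$. Let $\nu$ be Lebesgue measure on $\X=[0,1]$, let $u^i=(a^i,b^i)\in\{0,1\}^2$, and set
\[
p(x'|x,\bu)=1+a^1a^2\big(x'-\tfrac12\big),\qquad
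c(x,\bu)=s(a^1+a^2)+\frac{1-x}8+\frac{x(1-b^1b^2)}2 .
\]

\begin{prop}\label{prop:anchors}
Let $\delta+\rho H<s$. With probability tending to $1$ as $h\to0$, uniformly over all quantizers, the plain idealized process has $\Gap(\bpi_r)\ge\beta H/200$ for all large $r$.
\end{prop}

\begin{proof}
Write $\Lambda(v)=\int_0^1(x-\frac12)v(x)\,dx$. Fix agent $i$, and let $\bar a(x)$ and $\bar b(x)$ be the means of the other agent's two action components under its perturbed policy. By \eqref{eq:subj}, choosing $a^i=1$ instead of $a^i=0$ raises $\hat Q^i$ on bin $y$ by
\begin{equation}\label{eq:invest}
s+\beta\,\E_\mu[\bar a|y]\,\Lambda(\hat V^i).
\end{equation}
Let $v(y)=\E_\mu[s\bar a+(1-x)/8+x(1-\bar b)/2\,|\,y]$. If $\Lambda(v)\ge0$, then $v$ plus a suitable constant solves \eqref{eq:subj}, with minimizing action $(0,1)$. In that case \eqref{eq:invest} is at least $s$.

Under the other agent's initial policy, $\bar a$ and $\bar b$ have mean $\frac12$ and are independent across its bins, each of which has measure at most $h$. By Chebyshev's inequality and (F2), $\Lambda(v)\to\Lambda((1-x)/8+x/4)=1/96$ in probability, uniformly over agent $i$'s own policy. So, with probability tending to $1$, \eqref{eq:invest} exceeds $\delta$ for each agent as long as the other has not revised. It also exceeds $\delta$ whenever the other's baseline has first component identically $0$, since it is then at least $s-\rho H$.

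By induction, every revision sets $a^i\equiv0$, and an agent is unsatisfied until it has $a^i\equiv0$. Eventually $a^1\equiv a^2\equiv0$ forever, and then $\E_\nu V^{\bpi_r}\ge H/16$. The policy with all components equal to $1$ costs $H(1/16+2s-\beta/96)$, which is smaller by at least $\beta H/200$.
\end{proof}

\subsection*{Offset uniform grids can produce a correlated equilibrium}

The correlation in Theorem~\ref{thm:ce} already appears with ordinary grids. Let the state be independent and uniform on the circle $\mathbb R/\mathbb Z$. Two agents play the game of chicken \cite{Aumann}, with actions $Y$ (yield) and $D$ (dare). Listing an agent's own action first, its costs are
\[
c(Y,Y)=\tfrac17,\qquad c(Y,D)=\tfrac57,\qquad c(D,Y)=0,\qquad c(D,D)=1 .
\]
Let $J$ be a multiple of $6$, and let $I_j=[j/J,(j+2)/J)$. Agent 1's bins are the $I_j$ with $j$ even, and agent 2's bins are those with $j$ odd. Let the owner of $I_j$ dare exactly when $3$ divides $j$.

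An agent who dares faces $Y$ with certainty. An agent who yields faces each action with probability $\frac12$, and pays $\frac37$ where daring would cost $\frac12$. For small $\rho$, this is a subjective equilibrium for every $\delta$ and every $J$. However, both agents yield on one third of the circle. An agent who uses the exact state can save $\frac1{21}$ per stage on average. Refining the grids therefore does not bring this policy closer to a Nash equilibrium, and \cite[Proposition 6.1]{AYY} requires a compatibility condition on the quantizers.

\section{Conclusion}

We showed that the relative position of the agents' quantizers can decide which equilibrium decentralized Q-learning finds, however fine the quantizers are. Staggered quantizers lead the plain algorithm to a near-optimizer of the potential when the state is exogenous. With a small set of frozen bins, they lead it to a globally near-optimal policy in dynamic teams. In general-sum games, fine private quantization yields exactly the stationary correlated equilibria. It remains open whether Theorem~\ref{thm:main} holds with polynomially many bins per cell, and whether it has an analogue under weak continuity alone.

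\begin{thebibliography}{99}\small

\bibitem{AYY} A.~Altabaa, B.~Yongacoglu, and S.~Y\"uksel. Decentralized multi-agent reinforcement learning for continuous-space stochastic games. \emph{American Control Conference}, 2023. Numbering refers to the expanded arXiv version.

\bibitem{AY} G.~Arslan and S.~Y\"uksel. Decentralized Q-learning for stochastic teams and games. \emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem{Aumann} R.~J. Aumann. Subjectivity and correlation in randomized strategies. \emph{J. Math. Econom.}, 1, 1974.

\bibitem{Blume} L.~E. Blume. The statistical mechanics of strategic interaction. \emph{Games Econom. Behav.}, 5, 1993.

\bibitem{CvD} H.~Carlsson and E.~van Damme. Global games and equilibrium selection. \emph{Econometrica}, 61, 1993.

\bibitem{CB} C.~Claus and C.~Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. \emph{AAAI}, 1998.

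\bibitem{DAS} A.~S. Donmez, Y.~Arslantas, and M.~O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.

\bibitem{FMP} D.~M. Frankel, S.~Morris, and A.~Pauzner. Equilibrium selection in global games with strategic complementarities. \emph{J. Econom. Theory}, 108, 2003.

\bibitem{KM} A.~Kajii and S.~Morris. The robustness of equilibria to incomplete information. \emph{Econometrica}, 65, 1997.

\bibitem{KSY} A.~D. Kara, N.~Saldi, and S.~Y\"uksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{KY} A.~D. Kara and S.~Y\"uksel. Q-learning for stochastic control under general information structures and non-Markovian environments. \emph{Trans. Mach. Learn. Res.}, 2024.

\bibitem{KDS} S.~T. Kiremitci, A.~S. Donmez, and M.~O. Sayin. Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830, 2026.

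\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{MYP} J.~R. Marden, H.~P. Young, and L.~Y. Pao. Achieving Pareto optimality through distributed learning. \emph{SIAM J. Control Optim.}, 52, 2014.

\bibitem{MOT} S.~Morris, D.~Oyama, and S.~Takahashi. Implementation via information design in binary-action supermodular games. \emph{Econometrica}, 92, 2024.

\bibitem{OT} D.~Oyama and S.~Takahashi. Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica}, 88, 2020.

\bibitem{Rub} A.~Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{Amer. Econom. Rev.}, 79, 1989.

\bibitem{SAY} N.~Saldi, G.~Arslan, and S.~Y\"uksel. General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805.

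\bibitem{Ui} T.~Ui. Robust equilibria of potential games. \emph{Econometrica}, 69, 2001.

\bibitem{YJNP} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{YAY} B.~Yongacoglu, G.~Arslan, and S.~Y\"uksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. \emph{IEEE Trans. Automat. Control}, 67, 2022.

\end{thebibliography}

\end{document}
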